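\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{Def}{Definition}
\DeclareMathOperator{\dz}{dz}

\begin{document}

\title{Reaching a Consensus of High-Order Integral Agents without Uniform Connectivity: An Exact Condition on the Connectivity Windows of Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consensus of continuous-time high-order integral agents is studied under switching directed topologies whose joint connectivity is not uniform in time. Time is cut into windows $[t_k,t_{k+1})$, in each of which the edges carrying at least a fixed total weight contain a spanning tree. The designer knows only a set $\mathcal T$ to which the sequence $(t_k)$ belongs. A protocol is proposed in which each agent feeds back its own state and passes its relative states through a dead zone of adaptive width. For any prescribed bound on the growth of the windows, however fast, a suitable leak rate for this width makes all states converge to a common stationary value. No dwell time, upper bound on the weights or reciprocity is needed. For $N\ge3$ agents and integer $t_k$, the result is exact. The protocol can be tuned to handle $\mathcal T$ if and only if there is one function $g$ such that every sequence in $\mathcal T$ satisfies $t_{k+N-1}\le g(t_k)$ infinitely often. If there is no such function, then no protocol guarantees agreement, even with randomization and unlimited memory and messages, provided that information travels only along the edges and that the agents do not always agree without communicating. The results extend to controllable and detectable linear agents under output feedback. Three analytical examples are given.
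\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems, high-order integral agent, switching directed topology, non-uniform connectivity, adaptive dead zone, consensus.
\end{IEEEkeywords}

\section{Introduction}

A basic problem in the coordination of multi-agent systems is to determine how little communication is enough for a consensus. When links appear and disappear, the graph may be disconnected at every instant, so connectivity is required of its union over windows of time. For first-order integral agents on directed graphs, the classical requirement is that all windows of some fixed length have a union with a spanning tree \cite{Moreau,RenBeard}. This is called uniform joint quasi-strong connectivity.

Cheng, Hou and Tan \cite[Theorem 1]{Cheng} proved that this requirement, together with a dwell time, also suffices for high-order integral agents. Their linear protocol reduces the network to a first-order one by local state feedback, and they regarded the requirement as apparently the mildest one available. Related results for general linear agents over jointly connected networks can be found in \cite{Scardovi,Qin,Chen}. They enlarge the class of agent dynamics and keep a bound on the window length.

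Windows of unbounded length have mostly been studied for first-order averaging rules. They are harmless if the interactions are reciprocal \cite{Moreau,Hendrickx}. On general directed graphs, three-agent counterexamples show that averaging can fail \cite{Moreau,Blondel}. Positive results are known when the windows grow slowly \cite{Lorenz}, when the total weight in each window is bounded \cite{Proskurnikov}, or when the excitation of the edges decays slowly enough \cite{Cicolani}. Beyond averaging, the closest work comes from distributed computing. The MinMax algorithms of Charron-Bost and Moran \cite{MinMax} exchange auxiliary messages and reach exact agreement after finitely many rounds. Theorem 9 of that paper allows unbounded delays if a cut-off function is matched to them. Felber and Rincon Galeana \cite{Felber} proved that such exact agreement is impossible when the delays are unrestricted. In their two-agent model, however, asymptotic consensus remains solvable. These results leave the following question open: if the protocol may be chosen freely, which assumptions on the windows make an asymptotic consensus possible?

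This paper answers the question in two steps. First, an adaptive dead zone, with one scalar state per agent, is added to the protocol of \cite{Cheng}. The measurements are unchanged. Theorem \ref{thm:state} shows that the new protocol reaches a consensus under the hypotheses of \cite{Cheng}, and also under any prescribed growth of the windows once its leak rate is chosen accordingly. By comparison, the linear protocol can fail for $t_k=k^3$, whatever common time-varying gain is put on its coupling. Second, Theorem \ref{thm:main}, which is the main result, treats an arbitrary set of integer window sequences and $N\ge3$ agents. It gives a necessary and sufficient condition for the existence of a successful protocol, among all those that receive information only along edges and do not always agree without communication. Whenever such a protocol exists, the dead-zone protocol is one. The condition concerns classes of topologies defined by their windows alone. Structural assumptions such as reciprocity are outside its scope.

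Several ingredients have earlier sources. The reduction to first order is that of \cite{Cheng}. Dynamic dead zones were used in \cite{Casadei} to attenuate noise in synchronization. Here the dead zone serves as a memory, and the protocol can be viewed as a leaky, message-free relative of the amortized midpoint algorithm \cite{Midpoint}. The count of $N-1$ windows follows the argument for products of rooted graphs in \cite{Approx}. The necessity proof combines the pattern of the counterexamples in \cite{Moreau,Blondel} with the locking-sequence idea of learning theory \cite{Blum}. Long silent periods are also exploited in \cite{Felber}.

Section \ref{Problem} formulates the problem and states a first-order lemma. Section \ref{Protocol} presents the protocols and proves their convergence. Section \ref{Exact} establishes the exact condition. Section \ref{Examples} contains the examples, and Section \ref{Conclusion} concludes.

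The notation is as follows: $\mathbb N=\{0,1,2,\dots\}$; $v_+=\max\{v,0\}$; $\|\cdot\|$ is the Euclidean norm; $\mathbb E$ is the expectation. For scalars $v_1,\dots,v_N$, we write $\underline v=\min_iv_i$ and $\overline v=\max_iv_i$. Differential equations and inequalities hold almost everywhere, for locally absolutely continuous functions.

\section{Problem Formulation and Preliminaries}\label{Problem}

A \emph{topology} on the agents $1,\dots,N$ is a family of locally integrable weights $\alpha_{ij}:[0,\infty)\to[0,\infty)$ with $\alpha_{ii}=0$. The edge $j\to i$ is present at time $t$ if $\alpha_{ij}(t)>0$, and agent $i$ then receives information from agent $j$. The in-degree of agent $i$ is $d_i(t)=\sum_j\alpha_{ij}(t)$. A digraph is \emph{quasi-strongly connected} if some node, called a root, has a directed path to every other node. For $\delta>0$, let $\mathcal G^\delta_{[s,t)}$ be the digraph of those edges $j\to i$ for which $\int_s^t\alpha_{ij}\ge\delta$. The \emph{persistent graph} consists of the edges for which $\int_0^\infty\alpha_{ij}=\infty$.

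\begin{Def}\label{def:conn}
A \emph{schedule} is a sequence $0\le t_0<t_1<\cdots$ tending to infinity. Its \emph{windows} are the intervals $[t_k,t_{k+1})$. A topology is \emph{jointly quasi-strongly connected (JQSC) along} $(t_k)$ if there is $\delta>0$ such that $\mathcal G^\delta_{[t_k,t_{k+1})}$ is quasi-strongly connected for all large $k$. For a set $\mathcal T$ of schedules, $\mathcal C_N(\mathcal T)$ is the class of topologies on $N$ agents that are JQSC along some member of $\mathcal T$.
\end{Def}

In \cite{Cheng}, the topology switches among finitely many weighted graphs with a dwell time $\tau_D$, and its union over every interval of length $T$ is quasi-strongly connected. Such a topology is JQSC along $t_k=kT'$ for any $T'\ge T+2\tau_D$, with $\delta$ equal to $\tau_D$ times the least positive weight.

At the other extreme, a topology is JQSC along some schedule if and only if its persistent graph is quasi-strongly connected. Indeed, the windows can be chosen so that every persistent edge has total weight at least one in each of them. Conversely, a non-persistent edge has total weight less than $\delta$ in all late windows.

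Each agent is a chain of $m\ge1$ integrators,
\begin{equation}\label{agent}
\dot x_{i,1}=x_{i,2},\quad\dots,\quad\dot x_{i,m-1}=x_{i,m},\quad\dot x_{i,m}=u_i,
\end{equation}
written as $\dot x_i=Ax_i+Bu_i$ with $x_i\in\mathbb R^m$.

\begin{Def}
The agents reach a \emph{consensus} if there is $x^*$ such that $x_i(t)\to x^*$ for all $i$. They reach an \emph{agreement} if $x_i(t)-x_j(t)\to0$ for all $i,j$.
\end{Def}

The positive results below give a consensus. The negative results exclude even an agreement.

The analysis rests on a result for first-order agents. Let
\[
\dz(v,w)=(v-w)_+-(-v-w)_+
\]
be the dead zone of half-width $w\ge0$, and consider
\begin{equation}\label{first}
\begin{aligned}
\dot r_i&=\sum_j\alpha_{ij}(t)\dz(r_j-r_i,w_i)+\omega_i(t),\\
\dot w_i&=-\varepsilon_i(t)w_i+\sum_j\alpha_{ij}(t)\,|\dz(r_j-r_i,w_i)|,\qquad w_i(0)\ge0 .
\end{aligned}
\end{equation}
Here $\omega_i$ is a disturbance and $\varepsilon_i$ is a \emph{leak rate}, by which we always mean a nonnegative, locally integrable function with $\int_0^\infty\varepsilon_i=\infty$. The right-hand side is globally Lipschitz in the state, with a locally integrable constant. Solutions are therefore unique and exist for all $t\ge0$. Moreover $w_i(t)\ge0$, because $\dot w_i\ge-\varepsilon_iw_i$.

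\begin{lem}\label{lem:first}
Let $\int_0^\infty|\omega_i|<\infty$ for all $i$. Suppose that the topology is JQSC along a schedule satisfying
\begin{equation}\label{cond}
\liminf_{k\to\infty}\ \max_i\ \min\left\{\int_{t_k}^{t_{k+N-1}}\varepsilon_i,\ \int_{t_k}^{t_{k+N-1}}d_i\right\}<\infty .
\end{equation}
Then for every solution of \eqref{first} there is $r^*$ such that $r_i(t)\to r^*$ and $w_i(t)\to0$ for all $i$. If all $\omega_i$ vanish, then $\underline r(0)\le r^*\le\overline r(0)$.
\end{lem}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\section{Consensus Protocol and Convergence Analysis}\label{Protocol}

\subsection{State-Feedback Based Protocol}

Put $a_m=1$ and choose $a_1,\dots,a_{m-1}$ so that all roots of
\begin{equation}\label{poly}
a_m\zeta^{m-1}+\cdots+a_2\zeta+a_1
\end{equation}
have negative real parts. As in \cite{Cheng}, let $K_1=(0,-a_1,\dots,-a_{m-1})$ and $K_2=(a_1,\dots,a_m)$. These gains are fixed from now on. The proposed protocol is
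\begin{equation}\label{protocol}
\begin{aligned}
u_i&=K_1x_i+\sum_j\alpha_{ij}(t)\dz\big(K_2(x_j-x_i),w_i\big),\\
\dot w_i&=-\varepsilon_i(t)w_i+\sum_j\alpha_{ij}(t)\big|\dz\big(K_2(x_j-x_i),w_i\big)\big|,\qquad w_i(0)\ge0 .
\end{aligned}
\end{equation}
Freezing $w_i$ at zero gives the protocol of \cite{Cheng}.

\begin{thm}\label{thm:state}
Suppose that the topology is JQSC along a schedule satisfying \eqref{cond}. Then the agents \eqref{agent} under the protocol \eqref{protocol} reach a consensus from every initial condition. The limit is $x^*=(r^*/a_1,0,\dots,0)^T$, where
\[
\min_iK_2x_i(0)\le r^*\le\max_iK_2x_i(0).
\]
A consensus is still reached if $\dot x_i=Ax_i+Bu_i+e_i(t)$, where each $e_i$ is integrable on $[0,\infty)$ and tends to zero.
\end{thm}
\begin{IEEEproof}
We treat the disturbed case directly. Since $K_2(A+BK_1)=0$ and $K_2B=1$, the variables $r_i=K_2x_i$ and $w_i$ satisfy \eqref{first} with $\omega_i=K_2e_i$. By Lemma \ref{lem:first}, all $r_i$ tend to one number $r^*$, which obeys the stated bounds when the $e_i$ vanish. This settles the case $m=1$.

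For $m\ge2$, let $\xi_i=(x_{i,1},\dots,x_{i,m-1})^T$. Substituting $x_{i,m}=r_i-\sum_{p<m}a_px_{i,p}$ gives
\[
\dot\xi_i=A_r\xi_i+(0,\dots,0,1)^Tr_i+e_i',
\]
where $A_r$ is the companion matrix of \eqref{poly} and $e_i'$ consists of the first $m-1$ entries of $e_i$. The matrix $A_r$ is Hurwitz and the input converges. Hence $\xi_i$ tends to the equilibrium for the limiting input, which is $(r^*/a_1,0,\dots,0)^T$. It follows that $x_{i,m}\to0$.
\end{IEEEproof}

\begin{rem}
If $\int_{t_k}^{t_{k+1}}d_i$ is bounded over $i$ and $k$, then \eqref{cond} holds for all leak rates. This covers the topologies of \cite{Cheng} and the aperiodically connected topologies of \cite{Proskurnikov} (without delays). The new possibility is to bound the integral of $\varepsilon_i$, which the designer controls.

The mechanism is as follows. Under a linear rule, an agent that listens to one neighbor for a long time forgets what it heard from the others. Under \eqref{protocol}, $r_i$ is the midpoint of the interval $[r_i-w_i,r_i+w_i]$. Neighbors can only push the endpoints of this interval outward, so forgetting takes place only through the leak.
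\end{rem}

\begin{rem}\label{rem:rate}
Suppose that there are no disturbances, that $\varepsilon_i=\varepsilon$ for all $i$, and that $\int_{t_k}^{t_{k+1}}\varepsilon$ is bounded. The last paragraph of the proof of Lemma \ref{lem:first} shows that $|r_i(t)-r^*|=O\big(\exp(-c\int_0^t\varepsilon)\big)$ for some $c>0$. In particular, a constant leak rate gives exponential convergence when the windows are bounded. A slower leak tolerates longer windows and gives a slower guaranteed rate.
\end{rem}

\subsection{Output-Feedback Based Protocol for General Linear Agents}

Consider the agents
\begin{equation}\label{general}
\dot x_i=A_gx_i+B_gu_i,\qquad y_i=C_gx_i,
\end{equation}
where $(A_g,B_g)$ is controllable and $(A_g,C_g)$ is detectable. By the Brunovsk\'y normal form \cite{Brunovsky}, there are matrices $F$, $G$ and an invertible matrix $T_g$ such that the pair $\big(T_g(A_g+B_gF)T_g^{-1},\,T_gB_gG\big)$ consists of decoupled chains of the form \eqref{agent}. Choose $K_3$ so that $A_g+K_3C_g$ is Hurwitz, and let
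\begin{equation}\label{observer}
\dot{\hat x}_i=A_g\hat x_i+B_gu_i+K_3(C_g\hat x_i-y_i),\qquad u_i=F\hat x_i+Gv_i .
\end{equation}
Each entry of $v_i$ is generated by its own copy of \eqref{protocol}, applied to the corresponding chain of $T_g\hat x_i$ and $T_g\hat x_j$. As in the output-feedback protocol of \cite{Cheng}, the agents thus use the estimated states of their neighbors.

\begin{thm}\label{thm:output}
Suppose that the topology is JQSC along a schedule satisfying \eqref{cond}. Then the agents \eqref{general} under the protocol \eqref{observer} reach a consensus from every initial condition.
\end{thm}
\begin{IEEEproof}
The error $\hat x_i-x_i$ equals $e^{(A_g+K_3C_g)t}(\hat x_i(0)-x_i(0))$. The chains of $T_g\hat x_i$ are driven by $v_i$ and by the exponentially decaying disturbance $T_gK_3C_g(\hat x_i-x_i)$. By Theorem \ref{thm:state}, applied to each chain, all $\hat x_i$ have one limit. All $x_i$ then have the same limit.
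\end{IEEEproof}

\section{The Exact Condition on the Connectivity Windows}\label{Exact}

We now compare \eqref{protocol} with every other protocol, in the following sense.

\begin{Def}\label{def:protocol}
A \emph{distributed protocol} assigns to agent $i$ a total state $z_i(t)$ in an arbitrary set. The total state includes $x_i(t)$, which is continuous in $t$. The only requirement is \emph{locality}: if no edge enters a set $S$ of agents from outside during $[s,t)$, then the total states of $S$ on $[s,t]$ are determined by $s$, by their values at time $s$, and by the weights inside $S$ on $[s,t)$.

The initial total states may be random. They are then chosen independently of the topology, the $x_i$ are stochastic processes, and agreement means almost sure agreement. The protocol is \emph{nontrivial} if, for some initial condition, it does not reach an agreement when the graph is empty forever.
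\end{Def}

This definition allows identifiers, a common clock, knowledge of $N$ and $\mathcal T$, unlimited memory and arbitrary messages. Private or shared coin tosses can be stored in the initial state. As in \cite{Cheng}, an agent does not sense its outgoing edges. Nontriviality excludes protocols that make no use of the network, such as steering every agent to the origin. The protocols \eqref{protocol} and \eqref{observer} are nontrivial, since the variables $r_i$ are constant under the empty graph (take $\hat x_i(0)=x_i(0)$ for the latter).

Let $N\ge3$, and let $\mathcal T$ be a set of \emph{integer} schedules, meaning that all $t_k\in\mathbb N$. The condition of interest is the following.
\begin{itemize}
\item[(W)] There is a function $g:\mathbb N\to\mathbb N$ such that every schedule in $\mathcal T$ satisfies $t_{k+N-1}\le g(t_k)$ for infinitely many $k$.
\end{itemize}
Three tools are needed to prove that it is necessary.

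\emph{Long windows.} Given $\psi:\mathbb N\to\mathbb N$, call a window \emph{long} if $t_{k+1}\ge\psi(t_k)+1$, and \emph{short} otherwise. If (W) fails, then the following holds.
\begin{itemize}
\item[(L)] For every $\psi$, there is a schedule in $\mathcal T$ in which, from some index on, any $N-1$ consecutive windows include a long one.
\end{itemize}
To see this, enlarge $\psi$ so that it is nondecreasing, and let $g$ be its $(N-1)$-fold iterate. Since (W) fails, some schedule has $t_{k+N-1}>g(t_k)$ for all large $k$. But $N-1$ consecutive short windows starting at $t_k$ would give $t_{k+N-1}\le g(t_k)$.

\emph{Words.} A topology is \emph{elementary} if its weights are $0$ or $1$ and are constant on each \emph{slot} $[n/N,(n+1)/N)$, $n\in\mathbb N$. Such a topology uses finitely many graphs and has a dwell time. A \emph{word} is a piece of an elementary topology on an interval with integer endpoints, possibly of length zero. There are finitely many words on each such interval. Concatenation is written as a product. For $\ell\in\{2,N\}$, an \emph{$\ell$-word} is a word in which no edge enters $\ell$ and no edge enters or leaves agent $1$.

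Fix a protocol and an initial condition. For a word $\pi$ starting at time $0$, let $x_i^\pi$ be the trajectory of agent $i$ under $\pi$ followed by the empty graph forever. By locality, after $\pi$ the agent follows $x_i^\pi$ for as long as no edge enters it.

\emph{Distances.} For two trajectories $x,x'$, put
\[
D(x,x')=\mathbb E\min\Big\{1,\limsup_{t\to\infty}\|x(t)-x'(t)\|\Big\}.
\]
This quantity satisfies the triangle inequality. The \emph{gap} between $x$ and $x'$ on an interval $I$ is $\mathbb E\min\{1,\sup_{t\in I}\|x(t)-x'(t)\|\}$. Monotone and bounded convergence give, respectively:
\begin{itemize}
\item[(G1)] If $D(x,x')>\eta$, then for every $s$ the gap on $[s,t)$ exceeds $\eta$ for some integer $t>s$.
\item[(G2)] If $x(t)-x'(t)\to0$ almost surely, then the gap on $[s,\infty)$ tends to zero as $s\to\infty$.
\end{itemize}

The next lemma says that a successful protocol can be made to lock the agents $2,\dots,N$ onto the trajectory of one of them.

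\begin{lem}\label{lem:lock}
Suppose that (W) fails and that the protocol, from the fixed initial condition, reaches an agreement under every elementary topology in $\mathcal C_N(\mathcal T)$. Let $\pi$ be a word starting at time $0$, let $\ell\in\{2,N\}$, and let $\eta>0$. Then there is an $\ell$-word $\lambda$ such that
\[
D\big(x_i^{\pi\lambda\mu},x_\ell^{\pi}\big)\le\eta\qquad\text{for all } i\ge2\text{ and all $\ell$-words }\mu .
\]
\end{lem}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\begin{thm}\label{thm:main}
Let $N\ge3$ and let $\mathcal T$ be any set of integer schedules. For the agents \eqref{agent}, the following statements are equivalent.
\begin{itemize}
\item[(a)] Some nontrivial distributed protocol reaches an agreement, from each of its initial conditions, under every elementary topology in $\mathcal C_N(\mathcal T)$.
\item[(b)] Condition (W) holds.
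\item[(c)] There is a positive nonincreasing leak rate $\varepsilon$ such that \eqref{protocol}, with all $\varepsilon_i=\varepsilon$, reaches a consensus from every initial condition under every topology in $\mathcal C_N(\mathcal T)$.
\end{itemize}
The same holds for the agents \eqref{general}, with \eqref{observer} in place of \eqref{protocol}.
\end{thm}
\begin{IEEEproof}
\emph{(b) implies (c).} Enlarge $g$ so that it is nondecreasing. Define
\begin{equation}\label{leak}
s_0=0,\quad s_{n+1}=\max\{g(s_n),2s_n+1\},\quad \varepsilon(t)=\frac1{s_{n+1}-s_n}\ \text{ on }[s_n,s_{n+1}).
\end{equation}
Then $\varepsilon$ is positive and nonincreasing, and its integral diverges. An integer $t\in[s_n,s_{n+1})$ satisfies $g(t)\le s_{n+2}$. Hence $t_{k+N-1}\le g(t_k)$ implies $\int_{t_k}^{t_{k+N-1}}\varepsilon\le2$. Every schedule in $\mathcal T$ therefore satisfies \eqref{cond}, and Theorem \ref{thm:state} or \ref{thm:output} applies.

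\emph{(c) implies (a).} The protocol in (c) is distributed and nontrivial.

\emph{(a) implies (b).} Suppose that (a) holds and (W) fails. We construct an elementary topology in $\mathcal C_N(\mathcal T)$ under which there is no agreement.

Let $x_i^0$ be the trajectory of agent $i$ when the graph is empty forever. By nontriviality, after relabeling the agents, we can fix an initial condition and $\Delta>0$ with $D(x_1^0,x_N^0)>2\Delta$. Put $\eta_t=2^{-t-2}\Delta$ for $t\in\mathbb N$, so that $\sum_t2\eta_t=\Delta$.

\emph{Step 1: a continuation of each word.} For every word $\pi$ on $[0,t)$, fix three successive words as follows.
\begin{itemize}
\item The word $\lambda_0$ is a stretch of the empty graph, followed by the single edge $1\to2$ for one time unit. If $D(x_1^\pi,x_N^\pi)>\Delta$, the stretch is chosen by (G1) so that the gap between agents $1$ and $N$ on it exceeds $\Delta$. Otherwise it has length zero.
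\item The word $\lambda_1$ is an $N$-word given by Lemma \ref{lem:lock} for the word $\pi\lambda_0$ and the accuracy $\eta_t$.
\item The word $\lambda_2$ is a $2$-word given by Lemma \ref{lem:lock} for the word $\pi\lambda_0\lambda_1$ and the accuracy $\eta_t$.
\end{itemize}
No edge enters $N$ during $\lambda_0$, so $x_N^{\pi\lambda_0}=x_N^\pi$. For every $2$-word $\mu$, the two applications of the lemma give
\begin{equation}\label{twolocks}
D\big(x_N^{\pi\lambda_0\lambda_1\lambda_2\mu},x_N^\pi\big)
\le D\big(x_N^{\pi\lambda_0\lambda_1\lambda_2\mu},x_2^{\pi\lambda_0\lambda_1}\big)+D\big(x_2^{\pi\lambda_0\lambda_1},x_N^{\pi\lambda_0}\big)\le2\eta_t .
\end{equation}
Let $\psi(t)$ be the latest end time of $\pi\lambda_0\lambda_1\lambda_2$ over the finitely many words $\pi$ on $[0,t)$.

\emph{Step 2: the topology.} Take a schedule given by (L) for this $\psi$. Select a long window after which there are never more than $N-2$ consecutive short windows. Use the empty graph until that window starts, and then proceed as follows.
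\begin{itemize}
\item In a long window, let $\pi$ be the word played so far. Play its continuation $\lambda_0\lambda_1\lambda_2$. For the rest of the window, which lasts at least one time unit, play the path $2\to3\to\cdots\to N$.
\item In a short window, play the single edges
\[
N-1\to N,\quad N-2\to N-1,\quad\dots,\quad1\to2
\]
in this order, each for one slot. Then play the empty graph.
\end{itemize}
In each of these windows, every edge of the path $1\to2\to\cdots\to N$ has total weight at least $1/N$. The topology is therefore an elementary member of $\mathcal C_N(\mathcal T)$. No edge ever enters agent $1$, so that agent follows $x_1^0$.

\emph{Step 3: the short windows do not carry information from agent $1$ to agent $N$.} Let $\pi$, on $[0,t)$, and $\pi'$ be the words played before two successive long windows. Write $\pi'=\pi\lambda_0\lambda_1\lambda_2\nu$, and let $\mu$ be $\nu$ with the edge $1\to2$ deleted. Then $\mu$ is a $2$-word.

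Compare the runs with $\nu$ and with $\mu$. We claim that, after $p$ of the short windows in $\nu$, the agents $p+2,\dots,N$ have the same total states in both runs. For $p=0$ the runs are still identical. Assume the claim for $p$, and let $j\ge p+3$. In the next short window, no edge enters $\{j-1,j\}$ from outside until the slot of $j-1\to j$ has ended. After that slot, no edge enters $j$ for the rest of the window. Locality, applied first to $\{j-1,j\}$ and then to $\{j\}$, proves the claim for $p+1$.

There are at most $N-2$ short windows in $\nu$, so agent $N$ ends both runs in the same total state. By \eqref{twolocks},
\begin{equation}\label{drift}
D\big(x_N^{\pi'},x_N^\pi\big)\le2\eta_t .
\end{equation}

\emph{Step 4: the contradiction.} At the selected first long window, $x_N^\pi=x_N^0$. Summing \eqref{drift} shows that, at the start of this and every later long window,
\[
D(x_1^\pi,x_N^\pi)\ge D(x_1^0,x_N^0)-\sum_t2\eta_t>\Delta .
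\]
By the choice of $\lambda_0$, the gap between agents $1$ and $N$ exceeds $\Delta$ on each of these infinitely many windows. By (G2), this contradicts (a). The argument has made no use of the agent dynamics, so it also covers \eqref{general}.
\end{IEEEproof}

\begin{cor}\label{cor}
The following statements hold for the agents \eqref{agent}.
\begin{itemize}
\item[(i)] For every function $\varphi:\mathbb N\to\mathbb N$ there is a leak rate, depending only on $\varphi$, with which \eqref{protocol} reaches a consensus for every $N$ and every topology that is JQSC along an integer schedule with $t_{k+1}\le\varphi(t_k)$ for all large $k$.
\item[(ii)] Let the topology be random, with any law under which its persistent graph is almost surely quasi-strongly connected. There is a deterministic leak rate, depending only on the law, with which \eqref{protocol} reaches a consensus almost surely.
\item[(iii)] For $N\ge3$, no nontrivial distributed protocol reaches an agreement, from each of its initial conditions, under all elementary topologies whose persistent graph is quasi-strongly connected.
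\end{itemize}
\end{cor}
\begin{IEEEproof}
For (i), use \eqref{leak} with a nondecreasing $g\ge\varphi$. The integral of $\varepsilon$ over each late window is at most $2$, so \eqref{cond} holds for every $N$.

For (ii), let $t_0=0$. Choose integers $t_{k+1}>t_k$ successively so that $\mathcal G^1_{[t_k,t_{k+1})}$ fails to be quasi-strongly connected with probability at most $2^{-k}$. This is possible because $\mathcal G^1_{[t_k,t)}$ contains the persistent graph for all large $t$. By the Borel--Cantelli lemma, the topology is almost surely JQSC along $(t_k)$. Now apply (i) with $\varphi(t_k)=t_{k+1}$.

For (iii), let $\mathcal T$ be the set of all integer schedules. It violates (W), since for any $g$ it contains a schedule with $t_{k+1}>g(t_k)$ for all $k$. Every topology in $\mathcal C_N(\mathcal T)$ has a quasi-strongly connected persistent graph, so Theorem \ref{thm:main} gives the claim.
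\end{IEEEproof}

\begin{rem}
The restriction $N\ge3$ is essential. For two agents, the protocol of \cite{Cheng} multiplies $r_1-r_2$ by $\exp\big(-\int_0^t(\alpha_{12}+\alpha_{21})\big)$, and no bound on the windows is needed.
\end{rem}

\section{Illustrative Examples}\label{Examples}

\subsection{Example One}

Let each agent generate its leak rate by $\dot\varepsilon_i=-\varepsilon_i^2$ from an arbitrary value $\varepsilon_i(0)>0$. The resulting protocol is time-invariant and needs no common time origin. Since $\varepsilon_i(t)\le1/t$, a window with $t_{k+1}\le Ct_k$ has $\int_{t_k}^{t_{k+1}}\varepsilon_i\le\ln C$. By Theorem \ref{thm:state}, this one protocol reaches a consensus whenever the topology is JQSC along a schedule with $\limsup_kt_{k+1}/t_k<\infty$. The window lengths may thus grow exponentially, and the agents need not know the base, the number of agents or $\delta$. In the same way, the leak rate $1/\big((t+e)\ln(t+e)\big)$ handles all schedules with $t_{k+1}\le t_k^C$ for some $C$ and all large $k$.

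\subsection{Example Two}

A time-varying gain cannot replace the dead zone. Let $N=3$ and
\[
u_i=K_1x_i+\kappa(t)\sum_j\alpha_{ij}(t)K_2(x_j-x_i),
\]
where $\kappa\ge0$ is any locally integrable function. The choice $\kappa=1$ is the protocol of \cite{Cheng}. Take an integer schedule whose window lengths $T_k$ satisfy $\sum_k1/T_k<\infty$. Choose $k_0$ so that $T_k\ge2$ for $k\ge k_0$ and $\sum_{k\ge k_0}1/(T_k-1)\le1/2$. Start with $(r_1,r_2,r_3)=(0,1,1)$, where $r_i=K_2x_i$, and use the empty graph before $t_{k_0}$.

Divide the $k$th window, $k\ge k_0$, into unit intervals $I_1,\dots,I_{T_k}$, and put $p_n=\exp(-\int_{I_n}\kappa)$. The numbers $p_1\cdots p_{n-1}(1-p_n)$ have a sum of at most one. Hence one of them, with $n\le T_k-1$, is at most $1/(T_k-1)$. With unit weights, play $3\to2$ before $I_n$, then $2\to3$ on $I_n$, and then $1\to2$ for the rest of the window. This topology is JQSC along the schedule.

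All $r_i$ remain in $[0,1]$, so $|r_3-r_2|\le p_1\cdots p_{n-1}$ when $I_n$ starts. Therefore $r_3$ changes by at most $1/(T_k-1)$ in the window. It follows that $r_3\ge1/2$ and $r_1=0$ at all times. In particular, for $t_k=k^3$ every gain $\kappa$ fails on some topology, whereas the protocol of Example One succeeds on all of them.

\subsection{Example Three}

Let $N\ge3$, and let $\mathcal T_p$ be the set of integer schedules that contain $p$ consecutive windows of length one infinitely often. The other windows are unrestricted. The set $\mathcal T_{N-1}$ satisfies (W) with $g(t)=t+N-1$, and a constant leak rate suffices.

The set $\mathcal T_{N-2}$ violates (W). Given a nondecreasing $g$, alternate $N-2$ unit windows with one window satisfying $t_{j+1}>g(t_j)$. Any $N-1$ consecutive windows starting at $t_k$ include one of the latter kind, so $t_{k+N-1}\ge t_{j+1}>g(t_j)\ge g(t_k)$. Thus recurring bursts of $N-1$ unit windows allow a consensus, while bursts of $N-2$ are insufficient for every nontrivial distributed protocol.

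\section{Conclusion}\label{Conclusion}

Uniform joint connectivity is not needed for the consensus of high-order integral agents on directed graphs. With one adaptive dead zone per agent, it can be replaced by any growth bound on the connectivity windows that is known in advance. For at least three agents and for classes of topologies defined by integer schedules, condition (W) is necessary and sufficient. No nontrivial distributed protocol handles such a class unless the dead-zone protocol does too. The results are in continuous time and, like those of \cite{Cheng}, use feedback from each agent's own state or output. The best convergence rate under a given growth bound remains to be determined.

\section*{Appendix: Proof of Lemma \ref{lem:first}}

Put $h_i=r_i+w_i$, $l_i=r_i-w_i$ and $V=\overline h-\underline l$. Then $l_i\le r_i\le h_i$, and \eqref{first} gives
\begin{align}
\dot r_i&=\sum_j\alpha_{ij}\big[(r_j-h_i)_+-(l_i-r_j)_+\big]+\omega_i,\label{eqr}\\
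\dot h_i&=-\varepsilon_iw_i+2\sum_j\alpha_{ij}(r_j-h_i)_++\omega_i,\label{eqh}\\
\dot l_i&=\varepsilon_iw_i-2\sum_j\alpha_{ij}(l_i-r_j)_++\omega_i.\label{eql}
\end{align}
Two symmetries will be used. The map $(r_i,w_i,\omega_i)\mapsto(-r_i,w_i,-\omega_i)$ preserves \eqref{first}. Adding a common function $f(t)$ to all $r_i$ preserves \eqref{first} with $\omega_i$ replaced by $\omega_i+\dot f$. Let $\Omega(t)=\int_t^\infty\max_i|\omega_i|$, which tends to zero. The choice $f=-\Omega$ makes all disturbances nonnegative.

\emph{Step 1: the extreme values converge.} Suppose first that all $\omega_i\ge0$. At almost every time, the derivative of a minimum equals that of a minimizing entry. If $r_i=\underline r$, or if $l_i=\underline l$, then $l_i\le r_j$ for all $j$. Hence \eqref{eqr} and \eqref{eql} show that $\underline r$ and $\underline l$ are nondecreasing.

Fix $s$. If $t\ge s$ and $l_i(t)<\underline r(s)$, then the sum in \eqref{eql} vanishes and $w_i(t)\ge\underline r(s)-l_i(t)$. Therefore
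\begin{equation}\label{relax}
\big(\underline r(s)-l_i(t)\big)_+\le\big(\underline r(s)-l_i(s)\big)_+\exp\Big(-\int_s^t\varepsilon_i\Big),\qquad t\ge s.
\end{equation}

For general disturbances, apply these facts to the solutions $r_i-\Omega$ and $-r_i-\Omega$. The function $\underline r-\Omega$ is nondecreasing, the function $\overline r+\Omega$ is nonincreasing, and the first does not exceed the second. So $\underline r$ and $\overline r$ have finite limits $\rho_-\le\rho_+$. By \eqref{relax}, $\liminf_{t\to\infty}l_i(t)\ge\underline r(s)-\Omega(s)$ for every $s$. Since $\underline l\le\underline r$, this and the symmetric statement give
\begin{equation}\label{limits}
\underline l\to\rho_-,\qquad\overline h\to\rho_+,\qquad V\to\rho_+-\rho_- .
\end{equation}

\emph{Step 2: influence is retained and transmitted.} Let $\delta$ be as in Definition \ref{def:conn}. Choose a finite $\Theta$ larger than the lower limit in \eqref{cond}, and put
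\[
\beta=\tfrac14e^{-\Theta}(1-e^{-2\delta}).
\]
There are infinitely many $k$ for which the maximum in \eqref{cond} is at most $\Theta$ and all windows from $t_k$ on have a quasi-strongly connected graph $\mathcal G^\delta$. Fix such a $k$, and write $s=t_k$ and $s'=t_{k+N-1}$. On $[s,s']$ define
\[
r_i^+(t)=r_i(t)-\underline l(s)+\Omega(s)-\Omega(t),\qquad
r_i^-(t)=\overline h(s)-r_i(t)+\Omega(s)-\Omega(t).
\]
Each family, together with the original $w_i$, solves \eqref{first} with nonnegative disturbances. Moreover, $r_i^\pm(s)\ge w_i(s)$ and $r_i^+(s)+r_i^-(s)=V(s)$.

Consider either family and omit its sign. Its lower endpoints $l_i$ are nonnegative at time $s$, and remain so by Step 1. Hence $0\le w_i\le r_i\le h_i\le2r_i$. Set
\[
(q_i,\gamma_i)=\begin{cases}(h_i,\varepsilon_i)&\text{if }\int_s^{s'}\varepsilon_i\le\Theta,\\ (r_i,d_i)&\text{otherwise.}\end{cases}
\]
In both cases $\int_s^{s'}\gamma_i\le\Theta$, $r_i\le q_i\le2r_i$, and
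\[
\dot q_i\ge-\gamma_iq_i+\sum_j\alpha_{ij}(r_j-2q_i)_+ .
\]
In the first case, the last inequality follows from \eqref{eqh} and $0\le w_i\le h_i$. In the second, it follows from \eqref{eqr}, $h_i\le2r_i$ and $(l_i-r_j)_+\le r_i$. Since $r_j\ge0$, the function $Q_i(t)=q_i(t)\exp(\int_s^t\gamma_i)$ satisfies
\begin{equation}\label{eqQ}
\dot Q_i\ge\sum_j\alpha_{ij}(r_j-2Q_i)_+\ge0,\qquad r_i\ge\tfrac12e^{-\Theta}Q_i,\qquad Q_i(s)\ge r_i(s).
\end{equation}

Suppose that $Q_j\ge c\ge0$ at the start of a window in $[s,s']$, and that $j\to i$ is an edge of the graph $\mathcal G^\delta$ of this window. By \eqref{eqQ}, $r_j\ge e^{-\Theta}c/2$ throughout the window, and so $\dot Q_i\ge2\alpha_{ij}(e^{-\Theta}c/4-Q_i)$. Integrating and using $Q_i\ge0$ gives $Q_i\ge\beta c$ at the end of the window.

\emph{Step 3: after $N-1$ windows, every agent is influenced.} Restore the signs. For $p=0,\dots,N-1$, put
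\[
S_p^\pm=\{i:\ Q_i^\pm(t_{k+p})\ge\beta^pV(s)/2\}.
\]
Both sequences of sets are nondecreasing in $p$, and $S_0^+\cup S_0^-$ contains every agent. Suppose that $p\le N-2$ and that neither $S_p^+$ nor $S_p^-$ contains every agent. A root of $\mathcal G^\delta_{[t_{k+p},t_{k+p+1})}$ lies in one of the two sets, so some edge of this graph leaves that set. By Step 2, that set gains an element.

If neither set contained every agent at $p=N-1$, we would thus have $|S_{N-1}^+|+|S_{N-1}^-|\ge2N-1$, which is impossible for two proper subsets. So for one sign, \eqref{eqQ} gives $r_i^\pm(s')\ge\frac14e^{-\Theta}\beta^{N-1}V(s)\ge\beta^NV(s)$ for all $i$. In the original variables,
\begin{equation}\label{contract}
\underline r(s')\ge\underline l(s)+\beta^NV(s)-\Omega(s)\quad\text{or}\quad
\overline r(s')\le\overline h(s)-\beta^NV(s)+\Omega(s).
\end{equation}

\emph{Step 4: conclusion.} One alternative in \eqref{contract} holds for infinitely many $k$. Passing to the limit along these $k$ and using \eqref{limits} gives $\beta^N(\rho_+-\rho_-)\le0$. Thus all $r_i$ tend to $r^*=\rho_-=\rho_+$, and $w_i\le V/2\to0$. Without disturbances, the monotonicity of $\underline r$ and $\overline r$ gives the bounds on $r^*$.

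Finally, consider the setting of Remark \ref{rem:rate}, where $\Theta$ can be chosen so that \eqref{contract} holds for all large $k$. Choose $s''$ with $\int_{s'}^{s''}\varepsilon=1$. Combining \eqref{contract} with \eqref{relax} on $[s',s'']$, or with its symmetric version, gives $V(s'')\le\big(1-(1-e^{-1})\beta^N\big)V(s)$. The integral of $\varepsilon$ from $s$ to the first schedule time after $s''$ is bounded independently of $k$. Also, $V$ is nonincreasing and $|r_i-r^*|\le V$. Iterating gives the stated rate. $\blacksquare$

\section*{Appendix: Proof of Lemma \ref{lem:lock}}

Let $\pi$ end at time $t$, and suppose that the assertion is false. Then for every $\ell$-word $\lambda$ starting at $t$, there are an $\ell$-word $\mu$ and an agent $i\ge2$ with $D(x_i^{\pi\lambda\mu},x_\ell^\pi)>\eta$. No edge enters $\ell$ during $\lambda\mu$, so $x_\ell^\pi=x_\ell^{\pi\lambda\mu}$. By (G1), we can append a stretch of the empty graph to $\mu$ and obtain an $\ell$-word $b(\lambda)$ with the following property. Under $\pi\lambda b(\lambda)$, the gap between agents $i$ and $\ell$ on the interval of $b(\lambda)$ exceeds $\eta$.

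For an integer $s\ge t$, let $\psi(s)$ be the latest end time of $b(\lambda)$ over the finitely many $\ell$-words $\lambda$ on $[t,s)$. For $s<t$, let $\psi(s)=s$. By (L), some schedule in $\mathcal T$ has infinitely many long windows for this $\psi$.

Build a topology as follows. Play $\pi$, and then play the star of edges from $\ell$ to all other agents in $\{2,\dots,N\}$, with one exception. At the start of each long window with $t_k\ge t$, interrupt the star and play $b(\lambda)$, where $\lambda$ is the $\ell$-word played on $[t,t_k)$. The star resumes at least one time unit before the window ends.

Finally, add the edge $\ell\to1$ at all times from $t$ on. No edge enters $\{2,\dots,N\}$ from outside after time $t$, so by locality this addition does not change the trajectories of these agents. In every window with $t_k\ge t$, agent $\ell$ now has an edge to every other agent for at least one time unit. The topology is therefore an elementary member of $\mathcal C_N(\mathcal T)$, and the protocol reaches an agreement under it. However, for some fixed $i\ge2$, the gap between agents $i$ and $\ell$ exceeds $\eta$ on infinitely many windows. This contradicts (G2). $\blacksquare$

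\end{document}
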